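# A Sharp Complexity Threshold for the Nearest Embedding of a Symmetric Matrix into the Set of Diagonal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For diagonal matrices $\Lambda$ and $\Delta$, let $\mathcal C=\{Y\in\mathbb R^{n\times p}:Y^TY=I_p,\ Y^T\Lambda Y=\Delta\}$. Borsdorf proposed to select an element of $\mathcal C$ by optimizing a smooth function and designed an algorithm that seeks a stationary point. We ask whether a global optimum can be found instead. We treat linear objectives, which is equivalent to finding the point of $\mathcal C$ nearest to a given matrix. If the smallest and the largest eigenvalue of $\Lambda$ both have multiplicity at least $p$, the problem is a semidefinite program and its value is computable in polynomial time. This condition is sharp. For any prescribed multiplicities $m_-,m_+$ of which one is below $p$, and any polynomially bounded $n\ge m_-+m_++2p$, the problem is NP-hard when the accuracy is given in binary. We also consider any polynomial-time computable sequence of matrices $\Lambda$ with $n>p$ whose $p+1$ smallest eigenvalues have inverse polynomial relative gaps. For a suitable $\Delta$, it is then NP-hard to approximate the maximum within a factor $1.005$. In all hard instances the constraint gradients are linearly independent throughout $\mathcal C$.

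**Key words.** matrix embedding, Stiefel manifold, prescribed Ritz values, hidden convexity, NP-hardness, inapproximability

**AMS subject classifications.** 65F30, 90C26, 90C22, 68Q17

## 1. Introduction.

The construction of atomic orbitals with prescribed occupation numbers leads to the set

$$\mathcal C=\{Y\in\mathbb R^{n\times p}:Y^TY=I_p,\ Y^T\Lambda Y=\Delta\},\tag{1.1}$$

where $\Lambda$ holds the eigenvalues of a density matrix and $\Delta$ the occupation numbers [3], [5]. One element of $\mathcal C$ can be written down explicitly. To choose among the many elements, Borsdorf [3] minimizes a further objective over $\mathcal C$ by an augmented Lagrangian method. The convergence analysis there concerns stationary points, and in the experiments different starting points lead to different objective values. We study how far this can be improved towards global optimality.

We take the simplest objective, a linear one. Over the Stiefel manifold a linear function is maximized by one polar decomposition, so any difficulty is caused by the constraint $Y^T\Lambda Y=\Delta$. If $n=p+1$ and the interlacing is strict, then $\mathcal C$ consists of one matrix with all possible sign changes of its rows and columns. The problem is then of cut-norm type [1]. One might expect the difficulty to disappear when $n$ is much larger than $p$. We show that it persists, and that a threshold lies instead in the multiplicities of the two extreme eigenvalues.

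Section 2 states the problem and discusses related work. In section 3 we show that it is convex if both multiplicities are at least $p$. In section 4 we prove NP-hardness, at exponentially small accuracy, as soon as one multiplicity is smaller. In section 5 we exclude approximation schemes, unless P = NP, for every efficiently computable family of spectra whose lower end is separated. There $\Delta$ is chosen to suit the spectrum.

Throughout, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_p)$ have nondecreasing diagonals, and $\lambda_1<\lambda_n$. The multiplicities of $\lambda_1$ and $\lambda_n$ are $m_-$ and $m_+$. We use $\langle A,B\rangle=\operatorname{tr}(B^TA)$, and $\preceq$ is the positive semidefinite order. The set of orthogonal projectors of rank $m$ in $\mathbb R^{p\times p}$ is $\mathsf{Gr}(p,m)$.

## 2. The Selection Problem.

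### 2.1. Formulation.

By the theorem of Fan and Pall [6], $\mathcal C\ne\emptyset$ if and only if $\lambda_i\le\delta_i\le\lambda_{i+n-p}$ for all $i$. We always assume this. For $B\in\mathbb R^{n\times p}$ let

$$\omega=\max_{Y\in\mathcal C}\ \langle B,Y\rangle .\tag{2.1}$$

The *selection problem* is to compute $\omega$ up to an error $\eta$, where $\Lambda,\Delta,B$ and $\eta>0$ are rational and given in binary. On $\mathcal C$ we have $\|Y-B\|_F^2=p+\|B\|_F^2-2\langle B,Y\rangle$, so (2.1) also determines the distance from $B$ to $\mathcal C$.

We call $(\Lambda,\Delta)$ *regular* if the $\delta_i$ are distinct and none of them is an eigenvalue of $\Lambda$. This is the favourable case for the method of [3], as the next lemma shows; compare [3, Lemma 5.2].

**Lemma 2.1.** *If $(\Lambda,\Delta)$ is regular, then the gradients of the $p(p+1)$ constraints in (1.1) are linearly independent at every $Y\in\mathcal C$.*

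*Proof.* Let $YS+\Lambda YT=0$ with $S,T$ symmetric. Multiplying by $Y^T$ gives $S=-\Delta T$. Hence $T$ commutes with $\Delta$ and is diagonal. The $i$th column of the equation now reads $T_{ii}(\Lambda-\delta_iI)y_i=0$, so $T=S=0$. □

We will repeatedly use the solution of the orthogonal Procrustes problem in the following form.

**Lemma 2.2.** *Let $F\in\mathbb R^{r\times p}$, and let $G\succeq0$ be a $p\times p$ matrix of rank at most $r$. Then*

$$\max\{\langle F,Z\rangle:Z\in\mathbb R^{r\times p},\ Z^TZ=G\}=\operatorname{tr}\,(FGF^T)^{1/2},$$

*and the right-hand side is nondecreasing in $G$.*

*Proof.* If $Z_0$ is feasible, the feasible matrices are $UZ_0$ with $U$ orthogonal. The maximum is therefore the sum of the singular values of $FZ_0^T$. Monotonicity follows from that of the eigenvalues of $FGF^T$. □

### 2.2. Related Work.

Optimization with orthogonality constraints is known to be NP-hard for quadratic objectives [10], [11], including the unbalanced Procrustes problem [13]. It is also NP-hard for linear objectives with additional linear constraints [10], although a semidefinite relaxation is exact if there are few such constraints [14]. In those results the objective or the linear constraints have a great deal of freedom. In (2.1) the objective is linear and the feasible set is determined by just $n+p$ numbers. We know of no earlier complexity result for this problem.

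That repeated eigenvalues can make a semidefinite relaxation exact is a known principle [2], [16]. Section 3 is an elementary instance in which only two eigenvalues need to be repeated. Our main contribution is the lower bounds of sections 4 and 5.

## 3. Extreme Eigenvalues of Multiplicity at Least $p$.

### 3.1. Reformulation as a Semidefinite Program.

Let $\mathcal K$ be the set of all $Y\in\mathbb R^{n\times p}$ with

$$Y^T(\lambda_nI-\Lambda)Y\preceq\lambda_nI-\Delta,\qquad Y^T(\Lambda-\lambda_1I)Y\preceq\Delta-\lambda_1I.\tag{3.1}$$

Taking Schur complements turns both conditions into linear matrix inequalities. Their sum gives $Y^TY\preceq I$, so $\mathcal K$ is compact and convex. A matrix lies in $\mathcal C$ exactly when both conditions hold with equality.

**Theorem 3.1.** *If $m_-\ge p$ and $m_+\ge p$, then $\mathcal K$ is the convex hull of $\mathcal C$, and the selection problem is solvable in polynomial time.*

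*Proof.* Let $Y\in\mathcal K$. Split its rows into blocks $Y_-,Y_0,Y_+$ belonging to $\lambda_1$, to the interior eigenvalues $\Lambda_0$, and to $\lambda_n$. Define

$$G_-=\frac{\lambda_nI-\Delta-Y_0^T(\lambda_nI-\Lambda_0)Y_0}{\lambda_n-\lambda_1},\qquad G_+=\frac{\Delta-\lambda_1I-Y_0^T(\Lambda_0-\lambda_1I)Y_0}{\lambda_n-\lambda_1}.\tag{3.2}$$

Then (3.1) says that $Y_\pm^TY_\pm\preceq G_\pm$. Given any $B$, with corresponding blocks $B_\pm$, Lemma 2.2 and $m_\pm\ge p$ provide $Z_\pm$ with

$$Z_\pm^TZ_\pm=G_\pm,\qquad \langle B_\pm,Z_\pm\rangle\ge\langle B_\pm,Y_\pm\rangle .$$

Replacing $Y_\pm$ by $Z_\pm$ gives a point of $\mathcal C$ whose objective value is at least that of $Y$. Thus every linear function has the same maximum over $\mathcal C$ and over $\mathcal K$, which proves the first claim.

For the second claim, let $\mathcal V$ be the coordinate subspace of matrices whose $i$th column lies in the eigenspace of $\delta_i$ whenever $\delta_i\in\{\lambda_1,\lambda_n\}$. The diagonal entries of (3.1) show that $\mathcal K\subset\mathcal V$. Let $\rho$ be the smallest nonzero number among the $\delta_i-\lambda_1$ and $\lambda_n-\delta_i$. Then $\mathcal K$ contains every $Y\in\mathcal V$ with $\|Y\|_F^2\le\rho/(\lambda_n-\lambda_1)$, and it lies in the ball of radius $\sqrt p$.

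Membership of a rational matrix in $\mathcal K$ can be tested in polynomial time. For a convex body with such a test, a known inscribed ball and a known outer radius, the ellipsoid method computes the maximum of a linear function up to $\eta$ in polynomial time [8, Section 4.3]. □

If $\Lambda$ has only two distinct eigenvalues, then $Y_0$ is absent and (3.2) fixes $Y_\pm^TY_\pm$. Lemma 2.2 then gives $\omega$ in closed form, whatever the multiplicities are.

### 3.2. Local Solutions.

With one more dimension in each extreme eigenspace, local optimization suffices. The argument is the one used for low-rank semidefinite programming in [4].

**Corollary 3.2.** *If $(\Lambda,\Delta)$ is regular and $m_\pm\ge p+1$, then every local maximizer of (2.1) is global.*

*Proof.* By Lemma 2.1, a local maximizer $Y$ has symmetric multipliers $S,T$ for which it is a stationary point of

$$L(X)=\langle B,X\rangle-\tfrac12\langle S,X^TX-I\rangle-\tfrac12\langle T,X^T\Lambda X-\Delta\rangle,$$

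and the Hessian of $L$ is negative semidefinite on the tangent space of $\mathcal C$ at $Y$.

Since $m_->p$, some eigenvector $x$ for $\lambda_1$ satisfies $Y^Tx=0$, and hence $Y^T\Lambda x=0$. Every matrix $xv^T$ is then tangent, so $S+\lambda_1T\succeq0$. Similarly $S+\lambda_nT\succeq0$. It follows that $S+\lambda_jT\succeq0$ for all $j$, so $L$ is concave and $Y$ maximizes it globally. On $\mathcal C$ the function $L$ equals the objective. □

## 4. An Extreme Eigenvalue of Multiplicity Less Than $p$.

We first express (2.1), for three distinct eigenvalues, as a problem over $\mathsf{Gr}(p,m)$. We then show that a particular quadratic problem over $\mathsf{Gr}(p,m)$ is NP-hard for every $1\le m<p$. Finally we realize that problem as the second-order term of $\omega$.

### 4.1. Reformulation over the Grassmannian.

**Lemma 4.1.** *Let $\Lambda=\operatorname{diag}(-I_m,0_r,I_s)$ with $1\le m<p$ and $r,s\ge p$, and let $0<\delta_i<1$ for all $i$. Let $B$ vanish except for an invertible $p\times p$ block $F$ in rows that belong to the eigenvalue $1$. If $J\in\mathbb R^{p\times p}$ satisfies $JJ^T=\frac12F(I-\Delta)F^T$, then*

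$$\omega=\max_{P\in\mathsf{Gr}(p,m)}\operatorname{tr}\,(F\Delta F^T+JPJ^T)^{1/2}.\tag{4.1}$$

*Proof.* Let $G_-,G_0,G_+$ be the Gram matrices of the three row blocks of $Y$. The constraints are

$$G_+-G_-=\Delta,\qquad G_-+G_0+G_+=I .$$

As $r,s\ge p$, the matrices $G_0$ and $G_+$ may be any positive semidefinite matrices. Hence $G_+=\Delta+G_-$, where $G_-$ ranges over the set

$$0\preceq G_-\preceq\tfrac12(I-\Delta),\qquad \operatorname{rank}G_-\le m.\tag{4.2}$$

For given $G_-$, the best objective value is $\operatorname{tr}\,(F(\Delta+G_-)F^T)^{1/2}$ by Lemma 2.2.

Condition (4.2) is equivalent to $FG_-F^T=JP'J^T$ with $0\preceq P'\preceq I$ and $\operatorname{rank}P'\le m$. Each such $P'$ satisfies $P'\preceq P$ for some $P\in\mathsf{Gr}(p,m)$. Monotonicity gives (4.1). □

From now on let $E=\operatorname{diag}(1,2,\dots,p)$.

**Lemma 4.2.** *For $W\succeq0$ we have*

$$\operatorname{tr}\,(E^4+W)^{1/2}=\operatorname{tr}E^2+\frac12\sum_i\frac{W_{ii}}{i^2}-\frac14\sum_{i,j}\frac{W_{ij}^2}{i^2j^2(i^2+j^2)}+R,\qquad |R|\le p\|W\|_2^3 .$$

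*Proof.* For $a,b>0$ we have $\int_0^\infty\log\frac{a+t^2}{b+t^2}\,dt=\pi(\sqrt a-\sqrt b)$. Therefore

$$\operatorname{tr}\,(E^4+W)^{1/2}-\operatorname{tr}E^2=\frac1\pi\int_0^\infty\operatorname{tr}\log(I+W_t)\,dt,$$

where $W_t=(E^4+t^2I)^{-1/2}W(E^4+t^2I)^{-1/2}$. Apply $|\log(1+x)-x+x^2/2|\le x^3/3$ to the eigenvalues of $W_t$, which lie in $[0,\|W\|_2/(1+t^2)]$. The claim follows from

$$\int_0^\infty\frac{dt}{i^4+t^2}=\frac{\pi}{2i^2},\qquad \int_0^\infty\frac{dt}{(i^4+t^2)(j^4+t^2)}=\frac{\pi}{2i^2j^2(i^2+j^2)}.\qquad\square$$

### 4.2. A Quadratic Problem.

For symmetric $M\in\mathbb R^{p\times p}$ define

$$Q(P)=\sum_{i,j=1}^p\frac{P_{ij}^2}{i^2+j^2},\qquad \mu_m(M)=\max_{P\in\mathsf{Gr}(p,m)}\big(\operatorname{tr}(MP)-Q(P)\big).$$

We use the NP-complete problem Partition [7]: given $q\ge2$ and a vector $a$ of $q$ positive integers, decide whether $a^T\sigma=0$ for some $\sigma\in\{\pm1\}^q$.

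It is a familiar device to encode a combinatorial problem in a quartic on a sphere; see, for example, [12]. Here the quartic is dictated by Lemma 4.2, and only $M$ is at our disposal.

**Lemma 4.3.** *Given $a$, an integer $p\ge2q$ and $1\le m<p$, one can compute a rational symmetric $M$ and rationals $v$ and $\gamma>0$ such that*

- *$\mu_m(M)\ge v$ if $a$ has a partition,*
- *$\mu_m(M)\le v-\gamma$ otherwise.*

*The time needed is polynomial in $p$ and the length of $a$.*

*Proof.* Since $Q(I-P)=Q(P)-\operatorname{tr}(E^{-2}P)+\frac12\operatorname{tr}E^{-2}$, we have

$$\mu_{p-m}(M)=\mu_m(E^{-2}-M)+\operatorname{tr}M-\tfrac12\operatorname{tr}E^{-2}.$$

We may therefore assume $m\le p/2$, so that $q+m-1\le p$.

Regard $\mathbb R^q$ as the span of the first $q$ coordinate vectors of $\mathbb R^p$. Let $\Pi_0$ be the orthogonal projector onto $\{w\in\mathbb R^q:a^Tw=0\}$. Let $\Pi_+$ be the orthogonal projector onto the span of $e_{q+1},\dots,e_{q+m-1}$, and put $\Pi_-=I-\Pi_0-\Pi_+$. Call $P'\in\mathsf{Gr}(p,m)$ *admissible* if $P'=\Pi_++ww^T$ for a unit vector $w$ in the range of $\Pi_0$.

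*The admissible projectors encode the partition problem.* The matrix $H=[1/(i^2+j^2)]_{i,j\le q}$ is positive definite, being the Gram matrix of the functions $e^{-i^2t}$ on $(0,\infty)$. Put $\bar x=(1/q,\dots,1/q)^T\in\mathbb R^q$. Let $M_0$ be the diagonal matrix whose diagonal is $2H\bar x$ followed by zeros, and let $h(P)=\operatorname{tr}(M_0P)-Q(P)$. For admissible $P'$ and $x=(w_1^2,\dots,w_q^2)^T$,

$$h(P')=h_0-(x-\bar x)^TH(x-\bar x),\qquad h_0=\bar x^TH\bar x-\sum_{i=q+1}^{q+m-1}\frac1{2i^2}.$$

If $\sigma$ is a partition, then $w=\sigma/\sqrt q$ gives $h(P')=h_0$.

Suppose there is no partition, and choose $\sigma\in\{\pm1\}^q$ with $\sigma_iw_i=|w_i|$. From $|a^T\sigma|\ge1$ and $a^Tw=0$ we get $\|w-\sigma/\sqrt q\|_2\ge1/(\sqrt q\,\|a\|_2)$. Moreover

$$|w_i^2-1/q|\ge q^{-1/2}\,\big||w_i|-q^{-1/2}\big|,$$

so $\|x-\bar x\|_2\ge1/(q\|a\|_2)$. As $\|H\|_2\le q$, the smallest eigenvalue of $H$ is at least $\det H/q^{q-1}$. Hence every admissible $P'$ satisfies

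$$h(P')\le h_0-2\gamma,\qquad \gamma:=\frac{\det H}{2q^{q+1}\|a\|_2^2}.\tag{4.3}$$

*A linear penalty enforces admissibility.* For $P\in\mathsf{Gr}(p,m)$ let

$$d(P)=\operatorname{tr}(\Pi_+(I-P))+\operatorname{tr}(\Pi_-P)\ge0 .$$

This vanishes on admissible projectors. The range of $P$ has dimension $m$, so it contains a unit vector $z$ with $\Pi_+z=0$. Then $\|\Pi_0z\|_2^2\ge1-\operatorname{tr}(\Pi_-P)$. Choose a unit vector $w$ in the range of $\Pi_0$ with $w^Tz=\|\Pi_0z\|_2$. We have $w^TPw\ge(w^Tz)^2$, so $P'=\Pi_++ww^T$ satisfies

$$\|P-P'\|_F^2=2m-2\operatorname{tr}(PP')\le2d(P).$$

The entries of $M_0$ lie in $[0,1]$, and the weights in $Q$ are at most $1/2$. Hence $|h(P)-h(P')|\le2\sqrt p\,\|P-P'\|_F$. With $\kappa=2p/\gamma$ we obtain

$$h(P)-\kappa d(P)\le h(P')+2\sqrt{2p\,d(P)}-\kappa d(P)\le h(P')+\gamma.\tag{4.4}$$

Finally, set $M=M_0+\kappa(\Pi_+-\Pi_-)$ and $v=h_0+\kappa(m-1)$. Then

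$$\operatorname{tr}(MP)-Q(P)=h(P)-\kappa d(P)+\kappa(m-1).$$

A partition gives the value $v$. If there is none, (4.3) and (4.4) give $\mu_m(M)\le v-\gamma$. All quantities are rational and computable in polynomial time. □

### 4.3. The Threshold.

**Theorem 4.4.** *Let $m_-(p)$, $m_+(p)$ and $n(p)\ge m_-(p)+m_+(p)+2p$ be positive integers that are polynomially bounded and computable in time polynomial in $p$. Restrict the selection problem to instances with these values of $m_-$, $m_+$ and $n$.*

(i) *If $\min\{m_-,m_+\}\ge p$ for all $p$, it is solvable in polynomial time.*

(ii) *If $\min\{m_-,m_+\}<p$ for all large $p$, it is NP-hard. This holds even for regular pairs in which $\Lambda$ has at most four distinct eigenvalues, and three if $\max\{m_-,m_+\}\ge p$.*

*Proof.* Part (i) is Theorem 3.1. For (ii), let $a$ be an instance of Partition and take $p\ge2q$ large enough. Replacing $(\Lambda,\Delta)$ by $(-\Lambda,-\Delta)$ and reordering, we may assume $m:=m_-<p$. Let $M,v,\gamma$ be given by Lemma 4.3.

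Below, $\varepsilon>0$ is rational, and $O(\varepsilon^k)$ denotes a term of norm at most $(p+\|M\|_F)^c\varepsilon^k$. This bound is valid for $\varepsilon\le(p+\|M\|_F)^{-c}$, where $c$ is an absolute constant.

Assume first that $m_+\ge p$, and take $\Lambda$ as in Lemma 4.1 with $s=m_+$. Put $\widehat M=\frac12E^{-1}ME^{-1}$, and define a skew-symmetric matrix $\Omega$ and numbers $u_i$ by

$$\Omega_{ij}=\frac{\widehat M_{ij}}{j^{-2}-i^{-2}}\quad(i\ne j),\qquad u_i=\frac{\varepsilon}{i^2}+\varepsilon^2\Big(\widehat M_{ii}-\frac1{2i^4}\Big).$$

The matrix

$$U=(I+\tfrac\varepsilon2\Omega)(I-\tfrac\varepsilon2\Omega)^{-1}=I+\varepsilon\Omega+O(\varepsilon^2)$$

is rational and orthogonal. Our instance is

$$\delta_i=(1+u_i)^{-2},\qquad F=E^2U\Delta^{-1/2}.$$

These data are rational. For $\varepsilon$ in the stated range we have $u_1>\dots>u_p>0$. Thus $0<\delta_1<\dots<\delta_p<1$, and the pair is regular.

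We now evaluate (4.1). First, $F\Delta F^T=E^4$. Next, the diagonal matrix $\Theta=\frac12(\Delta^{-1}-I)$ has the entries

$$u_i+\tfrac12u_i^2=\varepsilon/i^2+\varepsilon^2\widehat M_{ii}+O(\varepsilon^3).$$

By the choice of $\Omega$,

$$U\Theta U^T=\Theta+\varepsilon^2(\Omega E^{-2}-E^{-2}\Omega)+O(\varepsilon^3)=\varepsilon E^{-2}+\varepsilon^2\widehat M+O(\varepsilon^3).$$

Consequently

$$\tfrac12F(I-\Delta)F^T=E^2U\Theta U^TE^2=\varepsilon EZE,\qquad Z=I+\tfrac\varepsilon2M+O(\varepsilon^2),$$

and we may take $J=\sqrt\varepsilon\,EZ^{1/2}$. For $W=JPJ^T$ we have, uniformly in $P$,

$$\sum_i\frac{W_{ii}}{i^2}=\varepsilon\operatorname{tr}(ZP),\qquad W_{ij}=\varepsilon\,ij\,P_{ij}+O(\varepsilon^2).$$

Lemmas 4.1 and 4.2 now give

$$\omega=\operatorname{tr}E^2+\frac{\varepsilon m}2+\frac{\varepsilon^2}4\,\mu_m(M)+O(\varepsilon^3).\tag{4.5}$$

Now let $m_+<p$. We use the same $\Delta$ and $F$ with

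$$\Lambda'=\operatorname{diag}(-I_m,\,0_r,\,I_p,\,(1+\zeta)I_{m_+}),\qquad \zeta=\varepsilon^3(1-\delta_p),$$

where $r=n-m-m_+-p\ge p$ and $F$ occupies the rows of the eigenvalue $1$. The pair is again regular. Let $\omega'$ be its optimal value, and let $\omega$ be the value without the last block. Setting the last rows to zero shows that $\omega'\ge\omega$.

Conversely, let $G_e$ be the Gram matrix of the last block of a feasible matrix. Then $G_++(1+\zeta)G_e=\Delta+G_-$ and $G_++G_e\preceq I-G_-$. These imply $G_+\preceq\Delta+G_-$ and $\Delta+G_-\preceq(1+\zeta)(I-G_-)$. Hence

$$2G_-\preceq I-\Delta+\zeta I\preceq t(I-\Delta),\qquad t=1+\varepsilon^3.$$

So $G_-/t$ satisfies (4.2), and $G_+\preceq t(\Delta+G_-/t)$. By Lemma 2.2, $\omega'\le\sqrt t\,\omega$. Thus (4.5) also holds for $\omega'$.

In either case, choose $\varepsilon$ of polynomial length such that the remainder in (4.5) is at most $\varepsilon^2\gamma/16$. The values for instances with and without a partition then lie on opposite sides of a known interval of length $\varepsilon^2\gamma/8$. Solving the selection problem with $\eta=\varepsilon^2\gamma/32$ decides Partition. □

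In particular, lowering a single multiplicity from $p$ to $p-1$ turns a semidefinite program into an NP-hard problem. By the remark after Theorem 3.1, three distinct eigenvalues is also the least number for which hardness can occur, unless P = NP.

## 5. Separated Eigenvalues.

The instances of section 4 have specially chosen spectra and require exponentially small errors. We now show that a constant relative error is out of reach, for spectra on which we impose only a separation condition.

### 5.1. The Shape of the Feasible Set.

Applying the same increasing affine map to $\Lambda$ and $\Delta$ does not change $\mathcal C$. We therefore assume

$$n>p,\qquad\lambda_1=0,\qquad\lambda_n=1,\qquad\lambda_{i+1}-\lambda_i\ge g>0\quad(1\le i\le p),\tag{5.1}$$

and we set $\delta_i=\lambda_i+\varepsilon^2$. In this section $O(\varepsilon^k)$ denotes a term of norm at most $(p/g)^c\varepsilon^k$, valid for $\varepsilon\le(p/g)^{-c}$ with an absolute constant $c$. These bounds do not depend on $n$. In this range $\lambda_i<\delta_i<\lambda_{i+1}$, so the pair is regular.

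Write $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ with $\Lambda_1$ of order $p$, and let $e$ be the last coordinate vector of $\mathbb R^{n-p}$. For $i<h\le p$ define

$$c_i=\frac{\sqrt{1-\lambda_i}}\varepsilon,\qquad b_{ih}=\frac{\lambda_h-\lambda_i}{\varepsilon^2}\sqrt{\frac{1-\lambda_i}{1-\lambda_h}},$$

$$T_{ih}=\sqrt{\frac{1-\lambda_i}{1-\lambda_h}}\,(\Lambda_2-\lambda_iI)^{-1/2}(\Lambda_2-\lambda_hI)^{1/2}.$$

The function $(\lambda-\lambda_h)/(\lambda-\lambda_i)$ increases on $(\lambda_p,1]$. Hence the diagonal matrix $T_{ih}$ satisfies

$$\|T_{ih}\|_2=1,\qquad T_{ih}e=e.\tag{5.2}$$

**Lemma 5.1.** *For every $Y\in\mathcal C$ there are signs $s_1,\dots,s_p$ and unit vectors $z_1,\dots,z_p\in\mathbb R^{n-p}$ such that*

$$c_iY_{ni}=e^Tz_i+O(\varepsilon^2)\quad(i\le p),\qquad b_{ih}Y_{ih}=s_i\,z_i^TT_{ih}z_h+O(\varepsilon^2)\quad(i<h\le p).\tag{5.3}$$

*Moreover, every choice of signs $s_i$ and vectors $z_i\in\{\pm e\}$ occurs for some $Y\in\mathcal C$.*

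*Proof.* Let $Y_1$ consist of the first $p$ rows of $Y$, and let $\varepsilon X$ consist of the remaining rows. The squared row norms $w_j$ of $Y$ lie in $[0,1]$ and sum to $p$. Taking the trace of $Y^T\Lambda Y=\Delta$ gives

$$\sum_{j>p}(\lambda_j-\lambda_p)w_j+\sum_{j\le p}(\lambda_p-\lambda_j)(1-w_j)=p\varepsilon^2.$$

Hence $\|X\|_F^2\le p/g$ and $Y_1^TY_1=I+O(\varepsilon^2)$. From $Y^T(\Lambda Y-Y\Delta)=0$ we obtain

$$\Lambda_1Y_1-Y_1\Delta=-\varepsilon^2\,Y_1^{-T}X^T(\Lambda_2X-X\Delta).\tag{5.4}$$

The right-hand side is $O(\varepsilon^2)$, and the $(i,h)$ entry on the left is $(\lambda_i-\delta_h)Y_{ih}$. So the off-diagonal entries of $Y_1$ are $O(\varepsilon^2)$. It follows that $Y_1=\operatorname{diag}(s)+O(\varepsilon^2)$, where $s_i$ is the sign of $Y_{ii}$.

Insert this into (5.4), and let $x_i$ be the columns of $X$. The diagonal and off-diagonal entries give

$$x_i^T(\Lambda_2-\lambda_iI)x_i=1+O(\varepsilon^2),$$

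$$(\lambda_h-\lambda_i)Y_{ih}=\varepsilon^2s_i\,x_i^T(\Lambda_2-\lambda_hI)x_h+O(\varepsilon^4).$$

Let $z_i$ be the normalization of $(\Lambda_2-\lambda_iI)^{1/2}x_i$. Then (5.3) follows.

For the last claim, note that $\delta_1,\dots,\delta_p$ interlace $\lambda_1,\dots,\lambda_p,\lambda_n$. By [6] there is a $Y\in\mathcal C$ supported on the corresponding $p+1$ rows, and for it all $z_i$ lie in $\{\pm e\}$. Sign changes of rows and columns preserve $\mathcal C$. Changing column $i$ reverses both $s_i$ and $z_i$, whereas changing row $i\le p$ reverses only $s_i$. Hence all choices occur. □

The signs $s_i$ remain discrete however large $n$ is. We use them to store a truth assignment.

### 5.2. Inapproximability.

We rely on the following result of Håstad [9], which uses a gadget from [15]. Consider $L$ equations $s_is_j=\beta$ in $N$ unknown signs, where $i\ne j$, $\beta\in\{\pm1\}$, and repetitions are allowed. Let $\nu$ be the largest fraction of the equations that can be satisfied simultaneously. For every fixed small $\tau>0$ it is NP-hard to distinguish $\nu\ge\frac34-\tau$ from $\nu\le\frac{11}{16}+\tau$.

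**Theorem 5.2.** *Fix $d\ge1$. For each large $p$, let a rational diagonal matrix $\Lambda^{(p)}$ of order $n(p)>p$ be computable in time polynomial in $p$, and let its eigenvalues satisfy*

$$\lambda_{i+1}-\lambda_i\ge p^{-d}(\lambda_n-\lambda_1)>0\qquad(1\le i\le p).$$

*Then there are polynomial-time computable matrices $\Delta^{(p)}$, with $(\Lambda^{(p)},\Delta^{(p)})$ regular, for which it is NP-hard to compute from $B$ a number in $[\omega/1.005,\ \omega]$. This holds even if the entries of $B$ are integers bounded by a polynomial in $p$.*

*Proof.* Normalize as in (5.1) with $g=p^{-d}$. Take $\delta_i=\lambda_i+\varepsilon^2$ and $\varepsilon=p^{-c'}$, where the integer $c'$ is large and depends only on $d$.

Given a system of equations, take $p\ge N+L$. Assign the indices $1,\dots,N$ to the unknowns, and assign one index $h>N$ to each equation. If equation $h$ is $s_is_j=\beta$, define the linear function

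$$\phi_h(Y)=5(c_iY_{ni}+c_jY_{nj})+b_{ih}Y_{ih}+\beta\,b_{jh}Y_{jh}.$$

Let $\phi=\sum_h\phi_h$. By Lemma 5.1, for $Y\in\mathcal C$,

$$\phi_h(Y)=z_i^T(5e+s_iT_{ih}z_h)+z_j^T(5e+\beta s_jT_{jh}z_h)+O(\varepsilon^2).\tag{5.5}$$

By (5.2) the main term is at most $12$.

If the signs of $Y$ violate equation $h$, then $\beta s_j=-s_i$, and the main term is at most

$$\|5e+s_iT_{ih}z_h\|_2+\|5e-s_iT_{jh}z_h\|_2 .$$

Since $e^TT_{ih}z_h=e^TT_{jh}z_h$, the cross terms cancel when we add the squares of these two norms. That sum is therefore at most $52$, and the main term is at most $2\sqrt{26}$.

Conversely, take an optimal assignment $s_1,\dots,s_N$. Put $z_i=e$ for $i\le N$, and put $z_h=s_ie$ if equation $h$ is $s_is_j=\beta$. By Lemma 5.1 this choice is realized in $\mathcal C$. The main term in (5.5) is then $12$ for each satisfied equation and $10$ for each violated one. Together the two arguments give

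$$(10+2\nu)L-O(\varepsilon^2)\le\max_{\mathcal C}\phi\le\big(2\sqrt{26}+(12-2\sqrt{26})\nu\big)L+O(\varepsilon^2).$$

Obtain $B$ by replacing each nonzero coefficient of $\phi/\varepsilon$ with an integer at distance at most $1$. These integers are polynomially bounded. There are at most $4L$ of them, and $|Y_{ji}|\le1$, so $\varepsilon\omega=\max_{\mathcal C}\phi+O(\varepsilon)$.

Choose $c'$ so large that all error terms together are at most $10^{-3}$, and take $\tau=10^{-4}$. Then

- $\varepsilon\omega\ge11.498\,L$ if $\nu\ge\frac34-\tau$,
- $\varepsilon\omega\le11.439\,L$ if $\nu\le\frac{11}{16}+\tau$.

The ratio of these bounds exceeds $1.005$, so an approximation within this factor distinguishes the two cases. □

The theorem applies, for example, to $\Lambda=\operatorname{diag}(1,2,\dots,n)$, both for $n=p+1$ and for $n$ equal to any fixed higher power of $p$. The feasible set depends only on $p$, so the whole instance is carried by the linear objective.

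## 6. Conclusion.

We have determined, in terms of the extreme multiplicities of $\Lambda$, when an embedding can be selected optimally for a linear objective. If both multiplicities are at least $p$, the problem is a semidefinite program. If both exceed $p$ and the pair is regular, every local solution is global. For all other prescribed multiplicities, with $n\ge m_-+m_++2p$, the problem is NP-hard. For efficiently computable spectra with a separated lower end and a suitable $\Delta$, even a fixed relative accuracy is NP-hard to reach.

Unless P = NP, the method of [3] therefore cannot be upgraded to a polynomial-time global method. This remains so for linear objectives, for regular constraints and for $n$ much larger than $p$.

Two questions remain open. Theorem 4.4 uses exponentially small gaps, and we do not know whether an approximation scheme exists when the smaller extreme multiplicity is $p-1$. We also do not know whether (2.1) can be approximated within some constant factor for all $\Lambda$ and $\Delta$.
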